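\documentclass[10pt,onecolumn,letter]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,caption,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill\rule{1.5ex}{1.5ex}\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Mov}{Mov}

\begin{document}

\title{Sampling Band-Limited Signals on Changing Graphs:\\ The Price of a Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change in one link can alter every nonconstant Fourier mode of a graph. We determine how many sensors must be relocated per link change, in the worst case, to keep the sampling of band-limited signals stable. Let the band consist of the Laplacian frequencies up to $t$, and assume that at all times at most $k$ frequencies lie below $(1+\gamma)t$, where $0<\gamma\le1$. We give each link change a score $s\in[0,1)$, the amount by which it changes the trace of $t(L+tI)^{-1}$. For every fixed $\delta\in(0,1]$, a randomized online rule uses at most $(1+\delta)k$ sensors, keeps the stability constant at least of order $k/N$ on $N$ nodes, and relocates $O(\min\{k,\log(1+s/\gamma)\})$ sensors per change, in expectation and amortized over time. The rule is told the current graph, and the changes must not depend on its random choices. No eigengap and no bound on the weights are needed. For all $k\ge2$, $s$ and $\gamma$, we construct weighted graphs on which this order is necessary for any rule with $O(k)$ sensors and the same order of stability, even if it knows the future. As an application, a least mean squares recursion on these sensors tracks a slowly drifting signal on a changing graph with the minimax order of error.
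\end{abstract}

\section{Introduction}

Graph signal processing describes data on a network through the eigenvectors of the graph Laplacian \cite{shuman}. A signal spanned by $k$ of them can be recovered from $k$ well-placed samples, and the placement governs the sensitivity to noise \cite{chen,tsitsvero}. Di Lorenzo, Barbarossa, Banelli and Sardellitti \cite{source} built a least mean squares (LMS) filter on this fact and showed how the sampling set controls its learning rate; see also \cite{followup}. In one experiment they kept the sensors fixed and removed a single link from the graph used by the filter. One removal had no visible effect, and others were very harmful. They asked which links matter for estimation when both the signal and the graph vary in time.

We study the sampling side of this question. Once a link change is known, the filter can be updated in software, but the sensors may be in the wrong places. We therefore measure the importance of a link by the number of sensors that must be relocated on its account.

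For a fixed band, sampling is well understood. The barrier method of Batson, Spielman and Srivastava \cite{bss} yields stable sets of $(1+\delta)k$ nodes \cite{avron,dolbeault}. Recomputing such a set after a link change may replace all of it. Independent sampling \cite{puy} is easier to update, but in general it needs order $k\log k$ nodes. Arras, Bachmayr and Cohen \cite{arras} recycle samples at that budget along nested subspaces. Online sparsification \cite{cmp} handles the arrival of rows of a matrix, and consistent low-rank approximation \cite{woodruff} limits the motion of a subspace. The bands of a changing graph are not nested, and one link can affect every row of the eigenvector matrix.

Within graph signal processing, Ceci and Barbarossa \cite{ceci} analyze link errors by a small-perturbation expansion, and Nomura et al.\ \cite{nomura} propose local sensor updates for a drifting model. The closest work is that of Yin and Schaposnik \cite{yin}. They bound the distance travelled by determinant-maximizing sensors, assuming an eigengap, a perturbation smaller than that gap, and a margin in the objective. We count relocations instead of distances, and allow arbitrary link changes.

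\noindent\textbf{Contribution:} Suppose that at most $k$ frequencies lie below $1+\gamma$ times the cutoff. We attach to each link change a score $s\in[0,1)$, computable by one linear solve, and prove that its worst-case price is
\[
\Theta\big(\min\{k,\ \log(1+s/\gamma)\}\big)\quad\text{sensor moves.}
\]
The upper bound (Theorem~\ref{th:main}) is attained online with $(1+\delta)k$ sensors, on every weighted graph, with constants depending only on $\delta$. It is an expected, amortized bound for changes that are known when they occur and are independent of the rule's random choices. For fixed $\gamma$, the price is thus bounded whatever the bandwidth, the number of nodes and the weights. The lower bound (Theorem~\ref{th:lower}) applies to all rules with $O(k)$ sensors and comparable stability, including those that know the future. Finally, Theorem~\ref{th:lms} shows that LMS on these sensors attains the minimax order of tracking error for slowly drifting signals.

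Sec.~II defines the score and relates it to the motion of the band. Sec.~III constructs the sampling rule, and Sec.~IV proves the lower bound. Sec.~V treats LMS tracking, and Sec.~VI lists what remains open.

\section{Graph Signal Processing Tools}

A weighted undirected graph on the nodes $\{1,\dots,N\}$ has Laplacian $L=\sum_e w_eb_eb_e^T$, where $w_e\ge0$ and $b_e=e_i-e_j$ for the link $e=\{i,j\}$. Signals are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $(\cdot)_+$ for the positive part of a number, vector or symmetric matrix. Projectors are orthogonal. The letters $C,c$ denote positive absolute constants that may change from line to line.

Fix a cutoff $t>0$. Let $B(L)$ be the projector onto the eigenvectors of $L$ with eigenvalue at most $t$. For a node set $\cS$, let $D_\cS$ be the diagonal projector onto $\cS$. The \emph{stability constant} of $\cS$ is
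\[
\nu(\cS,L)=\min\{\|D_\cS x\|^2:\ B(L)x=x,\ \|x\|=1\}.
\]
The slowest mode of the LMS recursion of \cite{source}, with step-size $\mu\le1$, decays by the factor $1-\mu\nu$ per iteration. On a cycle, $B(L)$ has constant diagonal, so $\nu\le|\cS|/N$. Hence $k/N$ is the best order that $O(k)$ sensors can guarantee on all graphs.

\noindent\textbf{Changing graphs:} Consider Laplacians $L_0,L_1,\dots$, where consecutive graphs differ in the weight of at most one link. Insertions and deletions are special cases. Put $B_n=B(L_n)$.

\begin{assumption}\label{as}
For given $0<\gamma\le1$ and $1\le k\le N$, every $L_n$ has at most $k$ eigenvalues smaller than $(1+\gamma)t$.
\end{assumption}

This is not a gap condition. Eigenvalues may lie at the cutoff or cross it; those just above it are simply counted in $k$. For sampling sets $\cS_0,\cS_1,\dots$, the number of \emph{moves} up to time $m$ is
\[
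\Mov(m)=\sum_{n=1}^m|\cS_n\setminus\cS_{n-1}|.
\]

\noindent\textbf{Link score:} Let $F(L)=t(L+tI)^{-1}$, so that $0\prec F(L)\preceq I$, and let $k_{\rm eff}(L)=\Tr F(L)$. The \emph{score} of the change $L'=L+w\,b_eb_e^T$, with $w$ of either sign, is
\begin{equation}\label{score}
s=|k_{\rm eff}(L')-k_{\rm eff}(L)|=\frac{t\,|w|\,\|(L+tI)^{-1}b_e\|^2}{1+w\,b_e^T(L+tI)^{-1}b_e}.
\end{equation}
The second equality is the Sherman--Morrison formula. Since $F(L')-F(L)$ has rank at most one,
\begin{equation}\label{scorebound}
s=\|F(L')-F(L)\|<1,\qquad s\le\|L'-L\|/t .
\end{equation}
We write $s_n$ for the score of the change from $L_{n-1}$ to $L_n$.

The projector $B_n$ can jump under a change of arbitrarily small score. However, it lies below a smooth filter whose motion the score controls. The proof uses a dyadic decomposition of the kind that is standard in operator perturbation theory \cite{peller}.

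\begin{lemma}\label{lem:env}
Under Assumption~\ref{as}, there are symmetric matrices $E_n$, each determined by $L_n$, $t$ and $\gamma$, such that
\[
B_n\preceq E_n\preceq I,\qquad \operatorname{rank}E_n\le k,\qquad \|E_n-E_{n-1}\|_*\le C\log(1+s_n/\gamma).
\]
\end{lemma}

\begin{pf}
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $x_0=1/(2+\gamma)$ and $\gamma'=1/2-x_0\ge\gamma/6$. Define $X_n=(F(L_n)-x_0I)/\gamma'$ and $E_n=\psi(X_n)$. This filter has response $1$ at frequencies up to $t$ and response $0$ from $(1+\gamma)t$ on, which gives the first two claims.

The function $\varphi(x)=\psi(x)-\psi(x/2)$ is smooth and compactly supported, and $\psi(x)=\sum_{j\ge0}\varphi(2^{-j}x)$. By the Helffer--Sj\"ostrand formula \cite{davies}, there is a compactly supported function $\chi$ on $\mathbb C$, with $|\chi(z)|\le C|\operatorname{Im}z|^2$, such that $\varphi(X)=\int\chi(z)(X-zI)^{-1}\,d^2z$ for all symmetric $X$. If $X-X'$ has rank at most one, so does the difference of their resolvents. Its nuclear norm therefore equals its spectral norm, which is at most $\min\{2/|\operatorname{Im}z|,\ \|X-X'\|/|\operatorname{Im}z|^2\}$. Hence $\|\varphi(X)-\varphi(X')\|_*\le C\min\{1,\|X-X'\|\}$. By (\ref{scorebound}),
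\[
\|E_n-E_{n-1}\|_*\le C\sum_{j\ge0}\min\{1,\ 6\cdot2^{-j}s_n/\gamma\}\le C\log(1+s_n/\gamma).
\]
\end{pf}

\section{Sampling under Link Changes}

Besides the sampling set, our rule returns nonnegative node weights, which will serve as step-sizes in Sec.~V. Changing the weight of an installed sensor is not counted as a move.

\begin{theorem}\label{th:main}
Let $0<\delta\le1$. There is a randomized rule that, given $t,\gamma,k,\delta$ and $L_0,\dots,L_n$, returns a set $\cS_n$ and a diagonal matrix $W_n$ with the following properties. Let the graph sequence satisfy Assumption~\ref{as} and be fixed independently of the rule's random choices. Then, almost surely, for all $n$,
\begin{equation}\label{frame}
|\cS_n|\le(1+\delta)k,\qquad B_n\preceq B_nW_nB_n\preceq C\delta^{-5}B_n,\qquad 0\preceq W_n\preceq C\delta^{-3}\frac Nk\,D_{\cS_n}.
\end{equation}
In particular, $\nu(\cS_n,L_n)\ge c\,\delta^3k/N$. Moreover, for every $m$,
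\begin{equation}\label{moves}
\E\Mov(m)\le4k+C\sum_{n=1}^m\min\big\{k,\ \delta^{-3}\log(1+s_n/\gamma)\big\}.
\end{equation}
\end{theorem}

The proof divides time into epochs during which sensors are only added. A fresh sampling set can be afforded once per epoch. The difficulty is that all the bands of an epoch must be served with only $\delta k$ additions, chosen without knowing the later bands. Sec.~III.B gives the online rule that makes these additions, and Sec.~III.C combines it with a base set of at most $k$ nodes.

\subsection{Two Elementary Lemmas}

The first lemma is a second-moment variant of the randomized barrier step of \cite{leesun,cmp}, which goes back to \cite{bss}.

\begin{lemma}\label{lem:step}
Let $R\succ0$, let $i$ be a node, and let $\xi$ be a bounded random variable with $\xi R_{ii}\ge-1/2$ and $\E\xi\ge4R_{ii}\,\E\xi^2$. Then $R'=(R^{-1}+\xi e_ie_i^T)^{-1}$ is positive definite, and $\E(R'_{jj})^2\le R_{jj}^2$ for every $j$.
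\end{lemma}

\begin{pf}
Positivity follows from $1+\xi R_{ii}>0$. We have $R'_{jj}=R_{jj}(1-a\zeta)$, where $a=R_{ij}^2/R_{jj}\le R_{ii}$ and $\zeta=\xi/(1+\xi R_{ii})$. Since $\zeta\ge\xi-2R_{ii}\xi^2$ and $\zeta^2\le4\xi^2$, we get $\E(1-a\zeta)^2\le1-2a(\E\xi-4R_{ii}\E\xi^2)\le1$.
\end{pf}

The second is a form of Fej\'er monotonicity \cite{bauschke}. Call a set of nonnegative vectors in $\ell_2$ \emph{upward closed} if, with any $z$, it contains every $z'\ge z$ in $\ell_2$.

\begin{lemma}\label{lem:proj}
Let $\cK_1,\cK_2,\dots$ be nonempty, closed, convex and upward closed. Let $z^0=0$, and let $z^n$ be the Euclidean projection of $z^{n-1}$ onto $\cK_n$. Then $z^n\ge z^{n-1}$ entrywise. If $z^\star\in\cK_1\cap\dots\cap\cK_m$, then at most $4\|z^\star\|^2$ entries of $z^m$ exceed $1$.
\end{lemma}

\begin{pf}
The entrywise maximum of $z^n$ and $z^{n-1}$ lies in $\cK_n$ and is no farther from $z^{n-1}$ than $z^n$ is. It therefore equals $z^n$. None of the first $m$ projections increases the distance to $z^\star$, so $\|z^m\|\le2\|z^\star\|$.
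\end{pf}

\subsection{Adding Sensors Online}

We describe the signals to be sampled by a matrix $Q\succeq I$: accuracy is required in the directions where $Q$ is small. The requirement becomes stronger as $Q$ decreases.

\begin{proposition}\label{prop:online}
Let $Q_1\succeq Q_2\succeq\dots\succeq I$ be fixed in advance and revealed one at a time. Algorithm~1 returns nested sets $\cS'_1\subseteq\cS'_2\subseteq\cdots$ and diagonal matrices $W'_n\succeq0$ supported on $\cS'_n$ such that, for all $n$,
\[
I-\tfrac14Q_n\preceq W'_n\preceq I+\tfrac14Q_n,\qquad \E|\cS'_n|\le C\Tr Q_n^{-1}.
\]
\end{proposition}

The algorithm uses the following objects. Let $g_1,\dots,g_N$ be independent nonnegative integers with $\Prb(g_i\ge d)=2^{-d}$. With $\tau=1/400$, define the \emph{levels} and \emph{margins}
\[
h_i(n)=\lfloor-\log_2(Q_n^{-1})_{ii}\rfloor,\qquad \theta_{i,h}=\tau\,2^{g_i-(h-g_i)/4}.
\]
The levels are nonnegative and nonincreasing in $n$. Let $\cK_n$ be the set of nonnegative $z=(z_{i,h})\in\ell_2$ for which some \emph{witness} $v\in\mathbb R^N$ satisfies
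\begin{equation}\label{K}
\diag v\succeq I-\tfrac14Q_n,\qquad \diag v_+\preceq I+\tfrac14Q_n,\qquad v_i\le\theta_{i,h_i(n)}\,(z_{i,h_i(n)}-1)\ \text{ for all }i.
\end{equation}
This set is upward closed, and it is nonempty because $v=\one$ is a witness for large $z$. It is convex because each entry of $v_+$ is convex in $v$. It is closed because the witnesses range over a compact set.

\begin{algorithm}[h]
\caption*{\textbf{Algorithm 1: Online sampling with random margins}}
Draw $g_1,\dots,g_N$ and set $z^0=0$. When $Q_n$ is revealed:
\begin{enumerate}
\item Project $z^{n-1}$ onto $\cK_n$ to obtain $z^n$, and let $v$ be its witness of least norm.
\item Return $\cS'_n=\{i:\ z^n_{i,h}>1\text{ for some }h\}$ and $W'_n=\diag v_+$.
\end{enumerate}
\end{algorithm}

\begin{pf}[Proof of Proposition~\ref{prop:online}]
The bounds on $W'_n$ and its support follow from (\ref{K}), and the sets are nested by Lemma~\ref{lem:proj}. Fix $m$. By the same lemma, it suffices to find a random $z^\star\in\cK_1\cap\dots\cap\cK_m$ with $\E\|z^\star\|^2\le C\Tr Q_m^{-1}$. This vector is used only in the analysis, so it may depend on all of $Q_1,\dots,Q_m$. We construct it by thinning the nodes while time runs backwards.

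\emph{Step 1: the thinning process.} Put $h_i^\star=h_i(m)$ and $\varepsilon_{i,d}=\tau2^{-|d-h_i^\star|/4}$, so that $\sum_d\varepsilon_{i,d}\le12\tau=0.03$. Each node is alive or dead, and carries a depth $d$ and two numbers $u_i,v_i$. Initially it is alive, with $d=0$ and $u_i=v_i=1$.

A \emph{step} at an alive node $i$ of depth $d$ reveals whether $g_i>d$. Given the past, this is a fair coin. With $\varepsilon=\varepsilon_{i,d}$, the step sets
\[
(u_i,v_i)\leftarrow
\begin{cases}
\big(2(1-\varepsilon)u_i,\ 2(1+\varepsilon)v_i\big)&\text{if }g_i>d,\text{ and the depth becomes }d+1,\\
(0,\ -\varepsilon v_i)&\text{if }g_i=d,\text{ and the node dies.}
\end{cases}
\]
An alive node of depth $d$ therefore satisfies
\begin{equation}\label{uv}
0.97\cdot2^d\le u_i\le2^d\le v_i\le1.04\cdot2^d .
\end{equation}
For the current $u,v$, define
\[
R_n^+=\big(\tfrac18Q_n+I-\diag u\big)^{-1},\qquad R_n^-=\big(\tfrac18Q_n-I+\diag v\big)^{-1},\qquad \varrho_{n,i}=\max_\pm\,(R_n^\pm)_{ii}.
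\]
The process runs in rounds $n=m,m-1,\dots,1$. Round $m$ visits all nodes, one after another. Round $n<m$ visits the nodes with $h_i(n)>h_i(n+1)$. During a visit to $i$ at level $h=h_i(n)$, steps are taken at $i$ as long as it is alive and
\begin{equation}\label{tests}
\text{(a)}\ \ 2d\le h+h_i^\star,\qquad\qquad \text{(b)}\ \ 2^d\varrho_{n,i}\le\varepsilon_{i,d}/16 .
\end{equation}
Condition (a) bounds the total number of steps. Since $h\ge h_i^\star$, it also implies
\begin{equation}\label{hd}
|d-h_i^\star|\le h-d .
\end{equation}

\emph{Step 2: the barriers.} A step adds $\xi^\pm e_ie_i^T$ to $(R_n^\pm)^{-1}$, where
\[
\E\xi^+=\varepsilon u_i,\quad|\xi^+|\le u_i,\qquad\qquad \E\xi^-=\varepsilon v_i/2,\quad|\xi^-|\le1.01\,v_i .
\]
By (\ref{uv}) and (b), both updates satisfy the hypotheses of Lemma~\ref{lem:step}. Passing to the next round increases $Q_n$. Hence $R_n^\pm\succ0$ throughout round $n$. Also $v_+\le1.1u$ by (\ref{uv}), and $Q_n\succeq I$. At the end of round $n$ we thus have
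\begin{equation}\label{wit}
\diag v\succeq I-\tfrac18Q_n,\qquad \diag v_+\preceq1.1\big(I+\tfrac18Q_n\big)\preceq I+\tfrac14Q_n .
\end{equation}

Now fix $n$ and $i$, and follow $R_n^\pm$ from the start of the process. During a round $n'\ge n$ we have $0\prec R_n^\pm\preceq R_{n'}^\pm$, so (b) and Lemma~\ref{lem:step} apply to $R_n^\pm$ at every step of that round.

We claim that $u_i(R_n^\pm)_{ii}^2$ is a supermartingale during these rounds. For a step at another node, this is Lemma~\ref{lem:step}. A step at $i$ makes the quantity zero with probability $1/2$, and otherwise multiplies it by at most $2(1-\varepsilon)(1-\varepsilon/16)^{-2}\le2$. This proves the claim. The initial value is $64(Q_n^{-1})_{ii}^2$. By optional stopping, at the end of a visit to $i$ in round $n$, at level $h$,
\begin{equation}\label{moment}
\E\big[u_i\varrho_{n,i}^2\big]\le128\cdot4^{-h}.
\end{equation}

\emph{Step 3: the comparison vector.} For each visit, to a node $i$ at level $h$, put $z^\star_{i,h}=(1+v_i/\theta_{i,h})_+$, with $v_i$ taken at the end of the visit. Set all other entries to zero. The value $v_i$ does not change between visits. By (\ref{wit}), the vector $v$ at the end of round $n$ is therefore a witness for $z^\star\in\cK_n$.

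Suppose that $i$ is dead at the end of its visit at level $h$. It died at depth $d=g_i$ during a visit at a level at most $h$, so (\ref{hd}) holds. Then $-v_i\ge\varepsilon_{i,d}2^d\ge\theta_{i,h}$, and $z^\star_{i,h}=0$.

Suppose instead that $i$ is alive at depth $d$. Then $g_i\ge d$, and $d\le h+1$ by (a). From (\ref{uv}),
\[
(z^\star_{i,h})^2\le C\,2^{(h-d)/2}.
\]
The visit ended for one of two reasons.
\begin{itemize}
\item Condition (a) failed. Then $d=d_0:=\lfloor(h+h_i^\star)/2\rfloor+1$, which requires $g_i\ge d_0$. This case contributes at most $C2^{-d_0}2^{(h-d_0)/2}\le C2^{-h_i^\star}2^{-(h-h_i^\star)/4}$ to $\E(z^\star_{i,h})^2$.
\item Condition (a) held and (b) failed. By (\ref{hd}), $2^d\varrho_{n,i}\ge c\,2^{-(h-d)/4}$, and so $2^{(h-d)/2}\le C2^hu_i\varrho_{n,i}^2$. By (\ref{moment}), this case contributes at most $C2^{-h}$.
\end{itemize}
Summing over $h\ge h_i^\star$ and over $i$ gives $\E\|z^\star\|^2\le C\sum_i2^{-h_i^\star}\le C\Tr Q_m^{-1}$.
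\end{pf}

\subsection{Sampling within an Epoch}

Applied directly to the band, Proposition~\ref{prop:online} would use a large multiple of $k$ sensors. We instead draw a base set of at most $k$ nodes and apply the proposition to what that set misses. The base set is determinantal \cite{kulesza,tremblay}, and can be viewed as a randomized form of the Max-Det strategy of \cite{source}.

\begin{proposition}\label{prop:epoch}
Let $0<\eta\le1$, and let $B$ be a projector of rank $k$. Let $0\preceq P_1\preceq P_2\preceq\cdots$, with $\Tr P_n\le\eta^3k$, be fixed in advance and revealed one at a time. A randomized online rule returns a set $\cT$ with $|\cT|\le k$, nested sets $\cS'_n$ with $\E|\cS'_n|\le C\eta k$, and diagonal matrices $W_n$ supported on $\cT\cup\cS'_n$, such that $0\preceq W_n\preceq4\eta^{-3}(N/k)I$ and
\[
B'\preceq B'W_nB'\preceq11\eta^{-5}B'\qquad\text{for every projector }B'\preceq B+P_n .
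\]
\end{proposition}

\begin{pf}
\emph{Step 1: the base set.} Put $a=1/\eta$. Draw $\cT$ with $\Prb(\cT=J)=a^{|J|}\det(B_{JJ})/(1+a)^k$. This determinantal process has marginal kernel $aB/(1+a)$ \cite{kulesza}. Thus $|\cT|\le k$, $\E(k-|\cT|)\le\eta k$ and $\Prb(i\in\cT)\le B_{ii}$.

Let $q(i,J)\le B_{ii}$ be the squared distance from $Be_i$ to the span of $\{Be_j:j\in J\}$. For $i\notin J$,
\begin{equation}\label{ratio}
\Prb(\cT=J\cup\{i\})=a\,q(i,J)\,\Prb(\cT=J).
\end{equation}
Put $\omega_i=(B_{ii}+k/N)^{-1}$ and $\Omega=\diag(\omega)D_\cT$. Then $\E\Omega\preceq I$ and $\Omega\preceq(N/k)I$.

The nonzero eigenvalues of $B\Omega B$ are those of the Gram matrix $\Gamma$ of the linearly independent vectors $\sqrt{\omega_i}Be_i$, $i\in\cT$. By (\ref{ratio}), as in the usual analysis of volume sampling \cite{avron},
\[
\E\Tr\Gamma^{-1}=\E\sum_{i\in\cT}\frac1{\omega_i\,q(i,\cT\setminus\{i\})}\le a\sum_i\omega_i^{-1}=2ak .
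\]
Let $\cY_0$ be spanned by the eigenvectors of $B\Omega B$ in $\ran B$ with eigenvalue below $\eta^2$. Then $\dim\cY_0\le k-|\cT|+\eta^2\Tr\Gamma^{-1}$, so $\E\dim\cY_0\le3\eta k$.

Define the truncated least squares map $A=\sum\lambda^{-1}uu^T\Omega$, where the sum runs over the remaining orthonormal eigenpairs $(\lambda,u)$ in $\ran B$. The vectors $\lambda^{-1/2}\Omega^{1/2}u$ are orthonormal. Hence, for all $x$,
\begin{equation}\label{A}
Ax\in\ran B,\qquad \|Ax\|^2\le\eta^{-2}x^T\Omega x,\qquad (I-A)Bx\in\cY_0 .
\end{equation}

\emph{Step 2: removing excess weight.} A later band may concentrate on $\cT$, which would spoil the upper bound. Let $G_n=B+P_n+(k/N)I$, so that $\Tr G_n\le3k$. We find, online, nested sets $\cZ_n$ such that $\Omega_n=\Omega(I-D_{\cZ_n})$ satisfies
\begin{equation}\label{trim}
\Omega_n\preceq2a^2G_n^{-1}+6aI,\qquad \E|\cZ_n|\le384\,\eta k .
\end{equation}
Apply Lemma~\ref{lem:proj} to the sets $\{z\ge0:\ \Omega\diag\big((2\cdot\one-z)_+\big)\preceq2a^2G_n^{-1}+6aI\}$, and put $\cZ_n=\{i:z_i^n>1\}$. This gives the first inequality.

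For the second, fix $m$, start from $R=a^{-2}G_m$, and reveal the membership of $i=1,\dots,N$ in $\cT$ in order. Let $\pi_i$ be the conditional probability that $i\in\cT$. By (\ref{ratio}), $\pi_i\le aB_{ii}$, so $\pi_i\omega_i\le a$. If $\omega_iR_{ii}\le1/8$ at the turn of $i$, add $\xi=\omega_i(3\pi_i-1_{\{i\in\cT\}})$ to $(R^{-1})_{ii}$. Otherwise leave $R$ unchanged, and put $i$ in a set $\cZ^\star$ if $i\in\cT$.

Conditionally, $\E\xi=2\pi_i\omega_i$ and $\E\xi^2\le4\pi_i\omega_i^2$, so Lemma~\ref{lem:step} applies. Hence $R$ stays positive definite, and $\E R_{ii}\le a^{-2}(G_m)_{ii}$ at every turn. It follows that
\[
\Omega(I-D_{\cZ^\star})\preceq a^2G_m^{-1}+3aI,\qquad \E|\cZ^\star|\le\sum_i\E[8\pi_i\omega_iR_{ii}]\le8a^{-1}\Tr G_m\le24\eta k .
\]
Since $G_m^{-1}\preceq G_n^{-1}$ for $n\le m$, twice the indicator vector of $\cZ^\star$ lies in the first $m$ convex sets. Lemma~\ref{lem:proj} gives $|\cZ_m|\le16|\cZ^\star|$, which proves (\ref{trim}).

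\emph{Step 3: the additional sensors.} Define
\begin{gather*}
\cY_n=\cY_0+\operatorname{span}\{Ae_i:i\in\cZ_n\},\qquad H_n=\eta\Big(B+\frac kNI\Big)+(I-A)P_n(I-A)^T,\\
x^TQ_nx=\|x\|^2+\min_{y\in\cY_n}(x-y)^TH_n^{-1}(x-y).
\end{gather*}
Both $\cY_n$ and $H_n$ increase with $n$, so $Q_n$ decreases, and $Q_n\succeq I$. The matrix $Q_n^{-1}-(I+H_n^{-1})^{-1}$ lies between $0$ and $I$ and has rank at most $\dim\cY_n$. Therefore $\Tr Q_n^{-1}\le\dim\cY_n+\Tr H_n$. By (\ref{A}) and $\E\Omega\preceq I$,
\[
\E\Tr H_n\le2\eta k+2\Tr P_n+2\eta^{-2}\,\E\Tr(\Omega P_n)\le6\eta k .
\]
Thus $\E\Tr Q_n^{-1}\le C\eta k$.

Run Algorithm~1 on $(Q_n)$ with randomness independent of $\cT$. Given $\cT$, the sequence $(Q_n)$ is fixed, so Proposition~\ref{prop:online} gives $\E|\cS'_n|\le C\eta k$. Set
\[
W_n=2W'_n+\tfrac12\eta^{-3}\Omega_n .
\]
Since $Q_n\preceq(1+N/(\eta k))I$, we have $W_n\preceq4\eta^{-3}(N/k)I$.

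\emph{Step 4: the frame bounds.} Let $x\in\ran B'$. Because $B'\preceq B+P_n$, we can write $x=Bx_1+P_n^{1/2}x_2$ with $\|x_2\|\le\|x\|$, and we have $x^TG_n^{-1}x\le\|x\|^2$. Put $f=A(I-D_{\cZ_n})x$. By (\ref{A}), $f\in\ran B$, $\|f\|^2\le\eta^{-2}x^T\Omega_nx$, and
\[
x-\big[f+(I-A)P_n^{1/2}x_2\big]=AD_{\cZ_n}x+(I-A)Bx_1\in\cY_n .
\]
The vector in brackets has squared $H_n^{-1}$-norm at most $\|f\|^2/\eta+\|x_2\|^2$. Hence $x^TQ_nx\le2\|x\|^2+\eta^{-3}x^T\Omega_nx$, and Proposition~\ref{prop:online} gives
\[
\big|x^TW'_nx-\|x\|^2\big|\le\tfrac12\|x\|^2+\tfrac14\eta^{-3}x^T\Omega_nx .
\]
Consequently $\|x\|^2\le x^TW_nx\le3\|x\|^2+\eta^{-3}x^T\Omega_nx$. Finally, $x^T\Omega_nx\le8\eta^{-2}\|x\|^2$ by (\ref{trim}).
\end{pf}

\subsection{The Sampling Strategy}

Take $\eta=c\delta$, with $c$ so small that Proposition~\ref{prop:epoch} gives $\E|\cS'_n|\le\delta k/2$. Let $E_n$ be as in Lemma~\ref{lem:env}. The complete rule is Algorithm~2.

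\begin{algorithm}[h]
\caption*{\textbf{Algorithm 2: Sampling on a changing graph}}
The first epoch starts at time $0$. An epoch starting at $n_0$ contains the times $n\ge n_0$ with $\sum_{n_0<j\le n}\|E_j-E_{j-1}\|_*\le\eta^3k$. The next epoch starts at the first time that violates this bound. Within an epoch:
\begin{enumerate}
\item Let $B$ be a rank-$k$ projector whose range contains that of $E_{n_0}$, and let $P_n=\sum_{n_0<j\le n}(E_j-E_{j-1})_+$.
\item Run the rule of Proposition~\ref{prop:epoch} on $B$ and $P_{n_0},\dots,P_n$. While $|\cS'_n|>\delta k$, discard the run and recompute it from $n_0$ with fresh randomness.
\item Return $\cS_n=\cT\cup\cS'_n$ and $W_n$. Continue the same run at the next time of the epoch.
\end{enumerate}
\end{algorithm}

\begin{pf}[Proof of Theorem~\ref{th:main}]
Within an epoch, $B_n\preceq E_n\preceq E_{n_0}+P_n\preceq B+P_n$ and $\Tr P_n\le\eta^3k$. Proposition~\ref{prop:epoch} therefore gives (\ref{frame}).

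By Markov's inequality and the nesting of the sets, a run is discarded during its epoch with probability at most $1/2$. Runs are independent, so an epoch uses at most two on average. The sets returned by one run are nested and have at most $2k$ elements, so each run causes at most $2k$ moves.

The number of epochs that start at times $1,\dots,m$ is at most $\sum_{n=1}^m\min\{1,\|E_n-E_{n-1}\|_*/(\eta^3k)\}$. Adding the first epoch, multiplying by $4k$ and applying Lemma~\ref{lem:env} gives (\ref{moves}).
\end{pf}

\noindent\textbf{Which links matter:} A change with $s\le\gamma$ costs only $O(\delta^{-3}s/\gamma)$ moves, and the scores obey two sum rules.

First, suppose that weights only decrease, or only increase. Then $k_{\rm eff}(L_n)$ is monotone and the scores telescope. However many links are changed,
\[
\E\Mov(m)\le4k+C\delta^{-3}\gamma^{-1}\,|k_{\rm eff}(L_m)-k_{\rm eff}(L_0)| .
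\]

Second, in a given graph, consider the links with $w_eb_e^T(L+tI)^{-1}b_e\le1/2$, a condition that excludes heavy near-bridges. By (\ref{score}), their deletion scores sum to at most $2t\Tr[L(L+tI)^{-2}]\le2k_{\rm eff}(L)$. At most $2k_{\rm eff}(L)/\gamma$ of them have score above $\gamma$.

\noindent\textbf{Fixed bandwidth:} In the experiments of \cite{source}, the band consists of the first $K$ eigenvectors. This case reduces to ours. Suppose that, for some integer $p\ge1$, the increasingly ordered eigenvalues satisfy $\lambda_{K+2p+1}(L_n)\ge(1+\gamma)\lambda_{K+p}(L_n)>0$ for all $n$. Restart Algorithm~2 every $p$ changes, with $t$ equal to the current $\lambda_{K+p}$. By interlacing, until the next restart we have $\lambda_K\le t$, and at most $K+3p$ eigenvalues lie below $(1+\gamma)t$. Hence $(1+\delta)(K+3p)$ sensors suffice, with $O(K/p+\delta^{-3}\log(2/\gamma))$ expected amortized moves per change.

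\section{A Matching Lower Bound}

We now show that no smaller order in $k$, $s$ and $\gamma$ is possible in (\ref{moves}). This is a worst-case statement: it does not assert that every change of large score forces a move.

\begin{theorem}\label{th:lower}
For every $\beta\ge1$ there is $c_\beta>0$ with the following property. Let $k\ge2$, $0<\gamma\le1$ and $0<s<1$. There are $N$, $t$ and a periodic sequence of weighted graphs, satisfying Assumption~\ref{as} and with all scores at most $s$, such that every sequence of sets with $|\cS_n|\le\beta k$ and $\nu(\cS_n,L_n)\ge k/(\beta N)$ satisfies
\[
\liminf_{m\to\infty}\frac{\Mov(m)}m\ \ge\ c_\beta\min\{k,\ \log(1+s/\gamma)\}.
\]
\end{theorem}

One link changes the dimension of the band by at most one. Nevertheless, it can carry many in-band modes to new nodes at once, when the frequencies approach the cutoff geometrically from both sides. This arrangement is suggested by Anderson's orthogonality catastrophe \cite{anderson} and Wilson's logarithmic discretization \cite{wilson}.

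\smallskip
\begin{pf}
Put $J=\lceil16\beta\rceil$, $\zeta=1/(14J\sqrt\beta)$, $\rho=\zeta/(6\sqrt J)$ and $\Lambda=48J\rho^{-4}$. These depend only on $\beta$.

\emph{Case 1: $s/\gamma\ge\Lambda$.} Let $r=\min\{k-1,\lfloor\log_\Lambda(s/\gamma)\rfloor\}\ge1$. It suffices to force $r/8$ moves per change.

\emph{A graded matrix.} Consider $N_0=J+r+Jr\le3Jr$ sites, each with a depth. There are $J$ \emph{ports} of depth $0$, and $r$ \emph{shared} sites of depths $2,4,\dots,2r$. Each port $p$ also has $r$ \emph{private} sites, of depths $1,3,\dots,2r-1$. Path $p$ consists of the shared sites and the private sites of $p$. Let $\phi_p$ be its indicator vector on the non-port sites, and let $\Phi=[\phi_1,\dots,\phi_J]$. Let the vector $d$ equal $1/2$ on private sites and $-1/2$ on shared sites. With $\Sigma=\diag(\rho^{\rm depth})$, define
\[
X=\Sigma\,Y\,\Sigma,\qquad Y=\begin{pmatrix}\diag\alpha&\Phi^T\\ \Phi&\diag d+\Phi\Phi^T\end{pmatrix}.
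\]
In state $0$, all entries of $\alpha$ equal $1$. In state $p\in\{1,\dots,J\}$, the entry $\alpha_p$ is changed to $1/2$.

Eliminating the ports from $Y$ leaves $\diag d$ in state $0$, and $\diag d-\phi_p\phi_p^T$ in state $p$. In state $p$, continue by eliminating path $p$ in order of depth, and write $d_j=(-1)^{j+1}/2$. Just before depth $j$ is eliminated, the remaining block on the path is
\[
\diag(d_l)_{l\ge j}-2d_j\one\one^T .
\]
This holds for $j=1$. If it holds for $j$, the pivot is $-d_j$, all multipliers equal $2$, and the coefficient of $\one\one^T$ becomes $2d_j=-2d_{j+1}$. So every pivot on the path has changed sign.

In each state we thus have $X=M\Delta M^T$, where $\Delta$ is diagonal with entries of modulus at least $\rho^{4r}/2$. Exactly $r$ of them are negative: those at the shared sites in state $0$, and those at the private sites of $p$ in state $p$. Each port column of $M-I$ has norm at most $3\rho$. The only other nonzero entries of $M-I$ are $2\rho^{l-j}$, between depths $l>j$ of path $p$. Therefore
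\[
\|M-I\|\le3\sqrt J\rho+3\rho\le\zeta,\qquad \|M^{-1}-I\|\le2\zeta .
\]
It follows that $X$ has exactly $r$ negative eigenvalues, and that all its eigenvalues have modulus at least $\rho^{4r}/8$.

\emph{Localization.} Let $\Pi$ be the projector onto the negative eigenspace of $X$ in state $p$. We argue as in relative perturbation theory \cite{li}. Let $Xu=\lambda u$ with $\lambda<0$, and let $i$ be a site with $\Delta_{ii}>0$. From $XM^{-T}=M\Delta$ we get $\lambda\,u^TM^{-T}e_i=\Delta_{ii}\,u^TMe_i$. Thus $0$ lies between $u^TM^{-T}e_i$ and $u^TMe_i$, and
\[
|u_i|\le\max\big\{|u^T(M-I)e_i|,\ |u^T(M^{-T}-I)e_i|\big\}.
\]
Summing squares over an orthonormal eigenbasis of $\ran\Pi$ gives $\Pi_{ii}\le5\zeta^2$. Hence
\begin{equation}\label{loc}
\sum_{i\text{ not private to }p}\Pi_{ii}\le15J\zeta^2r .
\end{equation}

\emph{The graph.} Give each site two nodes. Put $t=N_0/s$ and
\[
L=\frac12\begin{pmatrix}L_{\rm s}+L_{\rm a}&L_{\rm s}-L_{\rm a}\\ L_{\rm s}-L_{\rm a}&L_{\rm s}+L_{\rm a}\end{pmatrix},\qquad L_{\rm s}=(t+1)\Big(I-\frac{\one\one^T}{N_0}\Big),\qquad L_{\rm a}=tI+X .
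\]
The diagonal of $X$ is nonnegative, its other entries lie in $[0,1]$, and $t\ge N_0$. So $L$ has nonpositive off-diagonal entries and zero row sums, and is a graph Laplacian. It acts as $L_{\rm s}$ on vectors $(u,u)$ and as $L_{\rm a}$ on vectors $(u,-u)$.

Switching between states $0$ and $p$ changes only the link between the two nodes of port $p$. By (\ref{scorebound}), the score is at most $1/(2t)\le s$. The band has dimension $r+1$. All other eigenvalues are at least $t+\rho^{4r}/8\ge(1+\gamma)t$, because $8N_0\rho^{-4r}\le\Lambda^r\le s/\gamma$.

Take $q=\lfloor k/(r+1)\rfloor$ disjoint copies of this graph. Assumption~\ref{as} holds, $k\le4qr$, and $k\le N=2qN_0\le6Jk$. The sampling sets must therefore have $\nu\ge1/(6\beta J)$.

\emph{Counting moves.} Suppose that a copy is in state $p$, and that fewer than $r/2$ private sites of $p$ in that copy contain a sampled node. The vectors of $\ran\Pi$ that vanish on those sites form a space of dimension greater than $r/2$. By (\ref{loc}), it contains a unit vector $u$ with energy at most $30J\zeta^2<1/(6\beta J)$ outside the private sites of $p$. The band-limited signal $(u,-u)/\sqrt2$ then violates the bound on $\nu$. So at least $r/2$ of these private sites are sampled.

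In one period, each port of each copy in turn is switched from state $0$ and back. This takes $2qJ$ changes. At least $qJr/2$ distinct nodes are sampled during the period, and at most $\beta k\le qJr/4$ are sampled at its start. There are thus at least $r/8$ moves per change.

\emph{Case 2: $s/\gamma<\Lambda$.} It suffices to force $\min\{1,s/\gamma\}/20$ moves per change. Let $t=1$. Take a star with $\ell\ge\max\{2\beta k,1/\gamma\}$ leaves and all weights equal to $1+\gamma$. For each leaf $p$ in turn, lower its weight to $\ell/(\ell+1)$ in $\lceil4\gamma/s\rceil$ equal steps, and restore it in the same way. The scores are at most $s$ by (\ref{scorebound}). By interlacing, at most two eigenvalues lie below $1+\gamma$.

At the lowest weight, the test vector $e_p-\one/N$ shows that the second eigenvalue $\lambda$ is at most $1$. Its eigenvector $u$ takes a common value $y\ne0$ on the other leaves, and the value $(1-\lambda/(1+\gamma))y$ at the center. The band-limited signal $u-y\one$ vanishes on the other leaves and has modulus at most $|y|$ at the center. Since $u\perp\one$, it has modulus at least $\ell|y|$ at $p$. If $p$ is not sampled, then $\nu\le\ell^{-2}<k/(\beta N)$.

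So every leaf is sampled in each period of $2\ell\lceil4\gamma/s\rceil$ changes. This takes at least $\ell-\beta k\ge\ell/2$ moves, as required.
\end{pf}

\section{Application to LMS Tracking}

Let the signal and the graph both vary. We assume that the deterministic signal satisfies $B_nx_0[n]=x_0[n]$ and $\|x_0[n]-x_0[n-1]\|\le\epsilon$. The observations are $y[n]=D_{\cS_n}(x_0[n]+v[n])$. The noise vectors $v[n]$ have zero mean and covariance at most $\sigma^2I$, and are independent of each other and of the sampling rule. We use the recursion of \cite{source} with the current band and the node weights of Theorem~\ref{th:main}:
\begin{equation}\label{lms}
x[n]=B_nx[n-1]+\mu\,B_nW_n\big(y[n]-B_nx[n-1]\big).
\end{equation}
Let $\widetilde x[n]=x[n]-x_0[n]$, with $x[0]$ deterministic, and let $\kappa=C\delta^{-5}$ be the upper frame bound in (\ref{frame}).

\begin{theorem}\label{th:lms}
(i) Under the hypotheses of Theorem~\ref{th:main}, for $0<\mu\le1/\kappa$,
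\[
\E\|\widetilde x[n]\|^2\le\big((1-\mu)^n\|\widetilde x[0]\|+\epsilon/\mu\big)^2+C\delta^{-8}\mu\,\sigma^2N .
\]
If $0<\epsilon^2\le\sigma^2N$, the step-size $\mu=\kappa^{-1}(\epsilon^2/\sigma^2N)^{1/3}$ gives a steady-state error of at most $C\delta^{-10}(\sigma^2N\epsilon)^{2/3}$.

(ii) Let $0<\epsilon^2\le\sigma^2N$. Take a fixed cycle whose band has dimension $k$, and Gaussian noise of covariance $\sigma^2I$. Consider any causal estimator that samples at most $2k$ nodes at each time, chosen adaptively and with unlimited moves. For every $n\ge T:=\lceil(\sigma^2N/\epsilon^2)^{1/3}\rceil$, its worst-case mean-square error at time $n$, over admissible signals with $x_0[0]=0$, is at least $(\sigma^2N\epsilon)^{2/3}/14$.
\end{theorem}

\begin{pf}
(i) The error obeys
\[
\widetilde x[n]=(B_n-\mu B_nW_nB_n)\big(\widetilde x[n-1]+x_0[n-1]-x_0[n]\big)+\mu B_nW_nv[n].
\]
By (\ref{frame}), the first matrix has norm at most $1-\mu$, and $\Tr(B_nW_n^2B_n)\le C\delta^{-8}N$. Condition on the sampling rule. The mean error then has norm at most $(1-\mu)^n\|\widetilde x[0]\|+\epsilon/\mu$, and the total variance is at most $C\delta^{-8}\mu^2\sigma^2N/(1-(1-\mu)^2)$. This gives the bound, and the second claim follows by substitution.

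(ii) Let the columns of $U$ be an orthonormal basis of the band. Each row of $U$ has squared norm $k/N$. Let the signal be zero until time $n-T$ and then move at constant speed to $U\vartheta$ at time $n$. Give the coordinates of $\vartheta$ independent priors with density $b^{-1}\cos^2(\pi\vartheta_j/2b)$ on $[-b,b]$, where $b=T\epsilon/\sqrt k$. All these signals are admissible.

The van Trees inequality \cite{gill} bounds the Bayes risk for $\vartheta_j$ below by $1/(I_j+\pi^2/b^2)$, where $I_j$ is the expected Fisher information about $\vartheta_j$. Each sample adds at most $k/(N\sigma^2)$ to $\sum_jI_j$, wherever it is taken, and at most $2kT$ samples depend on $\vartheta$. By convexity, the total risk is at least
\[
\Big(\frac{2T}{N\sigma^2}+\frac{\pi^2}{T^2\epsilon^2}\Big)^{-1}\ge\frac{(\sigma^2N\epsilon)^{2/3}}{4+\pi^2}.
\]
\end{pf}

For fixed $\delta$, the recursion (\ref{lms}) thus attains on every admissible graph sequence the best order of error that can be guaranteed even on a fixed cycle with freely moving sensors.

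\section{Conclusions}

We have determined the worst-case number of sensor moves that a link change requires for stable sampling with $O(k)$ sensors. It has order $\min\{k,\log(1+s/\gamma)\}$, where $s$ is the score of the change and $\gamma$ is the relative width of the guard band. An online rule attains this order, in expectation and amortized, with $(1+\delta)k$ sensors, and supports LMS tracking of a signal that varies together with its graph.

Several questions remain. Our rule may relocate many sensors at one instant, and we do not know whether the bound can hold at every single change. The rule must be told the current graph, and the analysis does not cover changes that react to the sensor positions. We have not optimized the powers of $\delta$ or the computation, which involves eigendecompositions and semidefinite programs. It would also be useful to control the distance travelled by the sensors, as in \cite{yin}, together with the number of moves.

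\end{document}
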